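\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bA}{{\boldsymbol{A}}}
\newcommand{\bB}{{\boldsymbol{B}}}
\newcommand{\bK}{{\boldsymbol{K}}}
\newcommand{\bQ}{{\boldsymbol{Q}}}
\newcommand{\bX}{{\boldsymbol{X}}}
\newcommand{\Id}{{\boldsymbol{I}}}
\newcommand{\bSigma}{{\boldsymbol{\Sigma}}}
\newcommand{\bb}{{\boldsymbol{b}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bw}{{\boldsymbol{w}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\balpha}{{\boldsymbol{\alpha}}}
\newcommand{\bbeta}{{\boldsymbol{\beta}}}

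\title{Hit or Miss: The Rates of Randomized Kaczmarz and Gauss-Seidel for Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge regression with an $m\times n$ matrix can be solved one random row at a time by randomized Kaczmarz (RK), or one random column at a time by randomized Gauss-Seidel (RGS). Hefny, Needell and Ramdas gave linear convergence rates for both methods, for $m>n$ and for $n>m$. The standard proof of such rates computes the expected progress of a step from the residual, and then bounds the residual from below. We give a geometric proof that does neither. The expected error after one step is unchanged when the coordinate axes are rotated, so we may assume that one axis points at the solution. Choosing that axis removes the whole error, and no other choice increases it. Each of the four rates is then just a bound on the probability of missing that axis.
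\end{abstract}

\section{Introduction}

The idea of solving a linear system $\bX\bbeta=\by$ by correcting one equation or one unknown at a time goes back to Gauss, Seidel and Kaczmarz. Explicit rates for such methods are much easier to obtain when the order of the corrections is random. Strohmer and Vershynin \cite{SV} showed this for randomized Kaczmarz (RK), which samples \textit{rows}, and Leventhal and Lewis \cite{LL} showed it for randomized Gauss-Seidel (RGS), which samples \textit{columns}. The two analyses were compared by Ma, Needell and Ramdas \cite{MNR} and placed in one framework by Gower and Richt\'arik \cite{GR}.

Our subject is the \textit{ridge regression} problem
\[
\min_{\bbeta}\ \|\by-\bX\bbeta\|^2+\lambda\|\bbeta\|^2,
\]
where $\lambda>0$ and $\bX$ is any real or complex $m\times n$ matrix. The main theorem of Hefny, Needell and Ramdas \cite[Theorem 1]{HNR} gives rates for a row method and a column method for this problem; the rates were stated earlier by Ramdas \cite{R}. Per iteration, they favor columns when $m>n$ and rows when $n>m$. Csiba and Richt\'arik \cite{CR} make a related comparison that also counts the cost of an iteration.

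\paragraph{Contribution}
We give a new proof of this theorem, with the same constants, for arbitrary starting points and with no rank assumption. The simplest earlier proof we know is to specialize the argument of Leventhal and Lewis \cite[Theorem 3.4]{LL}. It uses a formula for the decrease in one step, sums it to obtain the norm of the residual, and applies an error bound to that norm. Our proof dispenses with all three steps. It rests on two symmetries: an angle does not depend on which of its sides comes first, and a trace does not depend on the basis. After these, the only thing to observe is that one choice of direction solves the problem and the others do no harm. The earlier proof is already short, so the gain is not in the number of lines. It is that the calculation disappears, and the rate can be read off as a probability.

\paragraph{Paper Outline}
Section~\ref{sec:algs} recalls randomized coordinate descent and its usual analysis. Section~\ref{sec:ridge} describes the two ridge algorithms and proves the theorem. Section~\ref{sec:more}, which is not needed for the theorem, applies the same picture to tight examples and to block updates. Section~\ref{sec:conc} concludes.

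\section{Randomized Algorithms for Linear Systems}\label{sec:algs}

Both ridge algorithms are instances of one method for positive definite systems, so we start there.

\paragraph{Notation}
Scalars lie in $\F=\mathbb{R}$ or $\mathbb{C}$, and $*$ is the conjugate transpose. Following \cite{HNR}, $\bX^i$ is a row, $\bX_{(j)}$ is a column, $y^i$ is an entry of a vector, and $\be_{(i)}$ is a coordinate vector. The singular values of $\bX$, zeros included, are $\sigma_1\le\dots\le\sigma_{\min(m,n)}$. The norm $\|\cdot\|$ and the word \textit{orthonormal} always refer to the Euclidean inner product. A Hermitian positive definite matrix $\bA$ defines a second inner product $\bv^*\bA\bw$, with norm $\|\cdot\|_\bA$. Distances to lines are measured in this second norm:
\[
\dist(\bv,\F\bw):=\min_{c\in\F}\|\bv-c\bw\|_\bA .
\]
The sine of the angle between two nonzero vectors can be measured from either one:
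\begin{equation}\label{eq:sine}
\frac{\dist(\bv,\F\bw)}{\|\bv\|_\bA}=\frac{\dist(\bw,\F\bv)}{\|\bw\|_\bA}.
\end{equation}
(Over either field, scale so that $\|\bv\|_\bA=\|\bw\|_\bA=1$; then $\|\bv-c\bw\|_\bA=\|\bw-\bar c\bv\|_\bA$ for all $c$.) We write $\E_t$ for expectation conditional on the first $t$ steps.

\subsection{Randomized Coordinate Descent (RCD) for $\bA\bx=\bb$}

Let $\bA$ be a $d\times d$ Hermitian positive definite matrix. Starting from any $\bx_0$, RCD repeats the following update, with independent choices of the index:
\begin{equation}\label{eq:rcd}
\bx_{t+1}:=\bx_t+\frac{b^i-\bA^i\bx_t}{A_{ii}}\,\be_{(i)},
\quad\text{where}\quad
\Pr(\text{index}=i)=\frac{A_{ii}}{\Tr\bA}=\frac{\|\be_{(i)}\|_\bA^2}{\Tr\bA}.
\end{equation}
Let $\bz_t:=\bx_t-\bA^{-1}\bb$ be the error. The update moves along $\be_{(i)}$ until the $i$th equation holds, that is, until the error is $\bA$-orthogonal to $\be_{(i)}$. It is therefore an exact line search:
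\begin{equation}\label{eq:step}
\|\bz_{t+1}\|_\bA=\dist(\bz_t,\F\be_{(i)}).
\end{equation}

\subsection{Earlier analyses of RCD}

We recall the argument of Leventhal and Lewis \cite{LL} for comparison only. They compute that a step along $\be_{(i)}$ lowers $\|\bz_t\|_\bA^2$ by $|\bA^i\bz_t|^2/A_{ii}$. They average this to get $\|\bA\bz_t\|^2/\Tr\bA$. Finally they use the error bound $\|\bA\bz\|^2\ge\sigma_{\min}(\bA)\|\bz\|_\bA^2$, which can be obtained by diagonalizing $\bA$ or from the Cauchy-Schwarz inequality. The proof in \cite{HNR} follows this pattern, as does recent work such as \cite{Col}. Gower and Richt\'arik \cite{GR} express it through the smallest eigenvalue of an expected projection. For more general convex problems, a common alternative is to compare the update with a trial step and then tune the length of that step \cite{RT,SZ}.

Our argument shares some ingredients with earlier work. Strohmer and Vershynin \cite{SV} already describe a step by an angle, and Steinerberger \cite{St} emphasizes that its expected effect depends on the direction of the current error. Independence of the basis can be seen after the fact in the formula $\|\bA\bz_t\|^2/\Tr\bA$. Identity \eqref{eq:sine} is the rule that area equals base times height, and cancelling a sampling weight by this rule is familiar from the volume sampling of Deshpande, Rademacher, Vempala and Wang \cite{DRVW}. What we have not seen elsewhere is the derivation of the rate by establishing the invariance first and then turning an axis toward the solution.

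\section{RK and RGS for Ridge Regression}\label{sec:ridge}

Set $\bK':=\bX\bX^*+\lambda\Id_m$ and $\bSigma':=\bX^*\bX+\lambda\Id_n$. Both are positive definite, so we may define $\balpha^\circ$ and $\bbeta^\circ$ by
\begin{equation}\label{eq:systems}
\bK'\balpha^\circ=\by
\quad\text{and}\quad
\bSigma'\bbeta^\circ=\bX^*\by .
\end{equation}
The ridge solution is $\bbeta^\circ=\bX^*\balpha^\circ$. The RK method of \cite{HNR} draws row $i$ with probability proportional to $\|\bX^i\|^2+\lambda$ and sets
\[
\balpha_{t+1}=\balpha_t+\frac{y^i-\bX^i\bX^*\balpha_t-\lambda\alpha_t^i}{\|\bX^i\|^2+\lambda}\,\be_{(i)} .
\]
The RGS method draws column $j$ with probability proportional to $\|\bX_{(j)}\|^2+\lambda$ and sets
\[
\bbeta_{t+1}=\bbeta_t+\frac{\bX_{(j)}^*(\by-\bX\bbeta_t)-\lambda\beta_t^j}{\|\bX_{(j)}\|^2+\lambda}\,\be_{(j)} .
\]
These are exactly the update \eqref{eq:rcd} for the two systems in \eqref{eq:systems}.

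\subsection{Rotation and Convergence}

The following is \cite[Theorem 1]{HNR}, with the square case included.

\begin{theorem}\label{thm:rates}
For all starting points $\balpha_0,\bbeta_0$ and all $t\ge0$, RK satisfies
\[
\E\|\balpha_t-\balpha^\circ\|_{\bK'}^2\le
\begin{cases}
\left(1-\dfrac{\lambda}{\sum_i\sigma_i^2+m\lambda}\right)^{t}\|\balpha_0-\balpha^\circ\|_{\bK'}^2 & \text{if } m>n,\\[3ex]
\left(1-\dfrac{\sigma_1^2+\lambda}{\sum_i\sigma_i^2+m\lambda}\right)^{t}\|\balpha_0-\balpha^\circ\|_{\bK'}^2 & \text{if } n\ge m,
\end{cases}
\]
and RGS satisfies
\[
\E\|\bbeta_t-\bbeta^\circ\|_{\bSigma'}^2\le
\begin{cases}
\left(1-\dfrac{\sigma_1^2+\lambda}{\sum_i\sigma_i^2+n\lambda}\right)^{t}\|\bbeta_0-\bbeta^\circ\|_{\bSigma'}^2 & \text{if } m\ge n,\\[3ex]
\left(1-\dfrac{\lambda}{\sum_i\sigma_i^2+n\lambda}\right)^{t}\|\bbeta_0-\bbeta^\circ\|_{\bSigma'}^2 & \text{if } n>m.
\end{cases}
\]
\end{theorem}

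All four bounds hold for the same reason:
\begin{quote}
On average, every orthonormal set of axes makes the same progress in one step. So let the first axis point at the solution, and ask how often it is missed.
\end{quote}

\begin{proof}
Let $\bA$ be $\bK'$ or $\bSigma'$, and condition on the current error $\bz=\bz_t$. A zero error stays zero, so assume $\bz\ne0$. Put $q(\bv):=\dist(\bv,\F\bz)^2$, and take an orthonormal basis $\bu_1,\dots,\bu_d$ with $\bu_1$ parallel to $\bz$. Then
\begin{equation}\label{eq:main}
\frac{\E_t\|\bz_{t+1}\|_\bA^2}{\|\bz\|_\bA^2}
\ \stackrel{(i)}{=}\ \frac{\sum_i q(\be_{(i)})}{\Tr\bA}
\ \stackrel{(ii)}{=}\ \frac{\sum_i q(\bu_i)}{\sum_i\|\bu_i\|_\bA^2}
\ \stackrel{(iii)}{\le}\ 1-\frac{\|\bu_1\|_\bA^2}{\Tr\bA},
\end{equation}
for the following reasons.
\begin{itemize}
\item[$(i)$] By \eqref{eq:step} and \eqref{eq:sine}, index $i$ multiplies the squared error by $q(\be_{(i)})/\|\be_{(i)}\|_\bA^2$. It is drawn with probability $\|\be_{(i)}\|_\bA^2/\Tr\bA$.
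\item[$(ii)$] A squared distance to a line is a quadratic form: $q(\bv)=\bv^*\bB\bv$, where $\bB=\bQ^*\bA\bQ$ and $\bQ$ is the $\bA$-orthogonal projection with kernel $\F\bz$. So both numerators equal $\Tr\bB$, and both denominators equal $\Tr\bA$.
\item[$(iii)$] The line $\F\bz$ contains $\bu_1$ and $0$, so $q(\bu_1)=0$ and $q(\bu_i)\le\|\bu_i\|_\bA^2$ for $i\ge2$.
\end{itemize}
Since $\bu_1$ is a unit vector, the quantities on the right of \eqref{eq:main} are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
 & RK: $\bA=\bK'$ & RGS: $\bA=\bSigma'$\\
\hline
$\Tr\bA$ & $\sum_i\sigma_i^2+m\lambda$ & $\sum_i\sigma_i^2+n\lambda$\\
\hline
$\|\bu_1\|_\bA^2$ & $\|\bX^*\bu_1\|^2+\lambda$ & $\|\bX\bu_1\|^2+\lambda$\\
\quad is at least $\lambda$ & always & always\\
\quad is at least $\sigma_1^2+\lambda$ & if $n\ge m$ & if $m\ge n$\\
\hline
\end{tabular}
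\end{center}
Thus $\E_t\|\bz_{t+1}\|_\bA^2\le\rho\|\bz_t\|_\bA^2$, where $\rho$ is the factor stated in the theorem. Taking expectations and inducting on $t$ finishes the proof.
\end{proof}

The right side of \eqref{eq:main} is the probability that RCD, run along the axes $\bu_1,\dots,\bu_d$, would fail to draw $\bu_1$. These axes occur only in the analysis and are chosen anew at each step.

\section{Tight Examples and Block Updates}\label{sec:more}

We record two known facts that follow quickly from the same point of view.

\subsection{The rates are attained}

For diagonal matrices, the hit-or-miss description can be literally true. Strohmer and Vershynin \cite{SV} use an example of this kind for their own bound.

\begin{claim}
For any $m,n,\lambda$ and any prescribed singular values, there are a matrix $\bX$ and starting points with nonzero errors for which Theorem~\ref{thm:rates} holds with equality for every $t$.
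\end{claim}

\begin{proof}
Let $X_{ii}=\sigma_i$, with all other entries zero. For either method, $\bA$ is diagonal, and the numerator $\mu$ in the relevant rate is one of its diagonal entries, say $A_{jj}$. Start with $\bz_0=\be_{(j)}$. The error does not move until index $j$ is drawn, and is zero from then on. The probability of $t$ misses in a row is $(1-\mu/\Tr\bA)^t$.
\end{proof}

\subsection{Several rows or columns at a time}

Fix $1\le k\le d$. The block version of \eqref{eq:rcd} draws a set $S$ of $k$ indices with probability proportional to the principal minor $\det\bA_{SS}$, and minimizes the $\bA$-norm of the error over those coordinates. Here the residual approach must evaluate the expectation of an inverse submatrix. Rodomanov and Kropotov \cite[Lemma 3.3]{RK} do so by proving an identity for sums of adjugates, from which the bound below follows in the real case. Exchanging the roles of the error and the search directions avoids that identity. Let $s_k$ denote the $k$th elementary symmetric polynomial.

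\begin{claim}
If $\bA$ has eigenvalues $0<\mu_1\le\dots\le\mu_d$, then the block method satisfies
\[
\E_t\|\bz_{t+1}\|_\bA^2\le\frac{s_k(0,\mu_2,\dots,\mu_d)}{s_k(\mu_1,\mu_2,\dots,\mu_d)}\,\|\bz_t\|_\bA^2 .
\]
\end{claim}

\begin{proof}
Take $\bz=\bz_t\ne0$ and $\bB$ as in the proof of Theorem~\ref{thm:rates}. Consider the Gram determinant, in the $\bA$-inner product, of $\bz$ and the vectors $\be_{(i)}$, $i\in S$. Orthogonalizing $\bz$ against these vectors, or these vectors against $\bz$, leaves it unchanged. Hence, when $S$ is drawn,
\[
\det\bA_{SS}\cdot\|\bz_{t+1}\|_\bA^2=\|\bz\|_\bA^2\cdot\det\bB_{SS}.
\]
The expected contraction factor is therefore $\sum_S\det\bB_{SS}\big/\sum_S\det\bA_{SS}$. Each sum is $s_k$ of the eigenvalues of the corresponding matrix. Since $0\le q(\bv)\le\|\bv\|_\bA^2$, the min-max principle places the $i$th smallest eigenvalue of $\bB$ in $[0,\mu_i]$. The smallest is $0$ because $\bB\bz=0$. The claim follows, as $s_k$ is nondecreasing in nonnegative arguments.
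\end{proof}

\section{Conclusion}\label{sec:conc}

The ridge regression rates of RK and RGS can be proved without computing a residual. The sampling weights make the expected effect of a step independent of the axes, and with one axis aimed at the solution the bound is the chance of a miss. The difference between rows and columns then comes down to weights. The aimed axis always has weight at least $\lambda$. The method with fewer coordinates guarantees it a further $\sigma_1^2$, and also has the smaller total weight.

\end{document}
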